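\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\fr}[1]{\left\lVert #1\right\rVert_{\mathsf F}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SPE}{\mathrm{SPE}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\title{On the Optimal Stability of Truncated Spectral\\ Positional Encodings for Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

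\begin{document}
\maketitle

\begin{abstract}
Laplacian eigenvectors are a standard source of positional information for graph neural networks, and on large graphs only the lowest $d$ of them are computed. For the resulting Stable and Expressive Positional Encodings (SPE), the known guarantee has two weaknesses: (1) \emph{Rate}: it is H\"older with exponent $1/2$, and its constants grow with $d$, and (2) \emph{Eigengap}: it is void when the $d$-th and $(d+1)$-th eigenvalues meet. The sharp Lipschitz estimate available in matrix analysis needs the whole spectrum. We show that the cost of truncation is governed by the value of the filter at the last retained eigenvalue. This yields a Lipschitz bound for SPE with no factor of $d$ or of the graph size, and we determine its optimal constant exactly. We then remove the eigengap. Using $r\ge1$ extra eigenpairs, any SPE can be made Lipschitz on all graphs while keeping its output on graphs with a prescribed gap. The price is a factor $\sqrt{1+d/r}$, which we prove necessary for every method that reads only these eigenpairs. Finally, we give bounds in all Schatten norms, including an operator norm bound that is logarithmic in $d$ and independent of the graph size.
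\end{abstract}

\section{Introduction}

Graph transformers and message-passing networks often receive the eigenvectors of the graph Laplacian as positional encodings \citep{dwivedi2021,lim2023}. These eigenvectors describe the global structure of a graph, but they are awkward inputs. They are defined only up to a choice of basis, and they can rotate quickly when the graph is perturbed \citep{wang2022}. One therefore asks for \emph{stability}: nearby Laplacians should receive nearby encodings.

\citet{huang2024} introduced SPE for this purpose. It passes the $d$ smallest eigenvalues $\blam$ through permutation equivariant filters $\phi_\ell$, forms the matrices $V\diag(\phi_\ell(\blam))V^\top$ from the corresponding eigenvectors $V$, and feeds them to an equivariant network. Their main theorem says that a perturbation of Frobenius norm $\varepsilon$ changes the output by
\[
O\big(d^{5/4}\sqrt{\varepsilon}+d\,\varepsilon/\gamma\big)+O(\varepsilon),\qquad \gamma=\lambda_{d+1}-\lambda_d .
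\]
Later guarantees for eigenvector encodings either invoke this theorem \citep{geisler2024} or contain a similar square root \citep{zhou2026}.

When all $n$ eigenpairs are used, the square root is unnecessary: a theorem of \citet{carlsson2018} shows that $L\mapsto V\diag(\phi(\blam))V^\top$ then has the same Lipschitz constant as $\phi$. That theorem does not cover $d<n$. A truncated filter jumps to zero at the cut, and the resulting matrix function is in general discontinuous, as Carlsson points out. Nor can one simply integrate a derivative from $L$ to $L'$, because the gap may close on the way even if it is open at both ends.

This leaves two questions about the truncated case. What is the true stability constant? And is the eigengap an unavoidable cost of truncation, as \citet{huang2024} suggest? We answer both.

\textbf{Main contributions.} The key observation is that eigenvalues cross the cut in \textbf{pairs}, one entering and one leaving, and that each pair can be handled by a \textbf{scalar inequality}. Specifically:
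\begin{itemize}
\item SPE is Lipschitz stable for every $d$ (Theorem~\ref{thm:main}). The square-root term of \citet{huang2024} disappears, and their eigengap term shrinks by a factor of at least $2\sqrt2\,d$, under the same assumptions. Our constant is attained by graph Laplacians (Proposition~\ref{prop:sharp}).
\item The eigengap can be removed with $r\ge 1$ extra eigenpairs (Theorem~\ref{thm:gapfree}). The factor $\sqrt{1+d/r}$ that this costs is matched by a lower bound for arbitrary methods (Proposition~\ref{prop:lower}).
\item The matrices built by SPE are Lipschitz in every Schatten norm (Theorem~\ref{thm:schatten}). For equivariant filters, this goes beyond Carlsson's Frobenius estimate even when $d=n$.
\end{itemize}

\section{Preliminaries}

\textbf{Notation.} We write $\norm{\cdot}$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\fr{\cdot}$ for the Frobenius norm. The symbol $\norm{\cdot}_q$ is the $\ell_q$ norm of a vector or the Schatten $q$-norm of a matrix. The set of $k\times k$ permutation matrices is $\Pi(k)$, and $[k]=\{1,\dots,k\}$. A vector is \emph{sorted} if its entries are nondecreasing.

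\textbf{Graphs and eigenpairs.} A graph on $n$ nodes has a symmetric nonnegative weight matrix $A$, with loops allowed, and a positive diagonal degree matrix $D=\diag(A\one)$. Its Laplacian $L=I-D^{-1/2}AD^{-1/2}$ has spectrum in $[0,2]$. Let $L$ be any real symmetric matrix, with eigenvalues $\lambda_1\le\dots\le\lambda_n$. A \emph{truncated eigendecomposition} of $L$ consists of $\blam=(\lambda_1,\dots,\lambda_d)$ and a matrix $V\in\R^{n\times d}$ of corresponding orthonormal eigenvectors. The \emph{eigengap} is $\gamma=\lambda_{d+1}-\lambda_d$, with $\gamma=\infty$ if $d=n$. Primed symbols refer to a second matrix $L'$. All upper bounds below hold for every choice of $V$ and $V'$, including when there is a tie at the cut.

\textbf{Filters, kernels and SPE.} A \emph{filter} is a map $\phi:\R^d\to\R^d$ with $\phi(Px)=P\phi(x)$ for all $P\in\Pi(d)$. Each of its outputs may depend on all inputs. Its \emph{kernel} and the encoding of \citet{huang2024} are
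\begin{equation}
F_\phi(L)=V\diag(\phi(\blam))V^\top,\qquad
\SPE(L)=\rho\big(F_{\phi_1}(L),\dots,F_{\phi_m}(L)\big)\in\R^{n\times p}.
\end{equation}

\section{Optimal Stability of a Truncated PE}

We first recall the existing guarantee and isolate the quantity that controls truncation. We then state the Lipschitz bound, show that it is optimal, and apply it to domain shift. The last two subsections remove the eigengap and treat other norms. All proofs are in Appendix~\ref{app}.

\subsection{Stability and the cut value}

We keep the hypotheses of \citet{huang2024}.

\begin{assumption}\label{ass}
There are constants $K_1,\dots,K_m,J>0$ such that:
\begin{itemize}
\item each $\phi_\ell$ is a filter with $\norm{\phi_\ell(x)-\phi_\ell(y)}\le K_\ell\norm{x-y}$;
\item $\rho(PX_1P^\top,\dots,PX_mP^\top)=P\rho(X_1,\dots,X_m)$ for all $P\in\Pi(n)$;
\item $\fr{\rho(X_1,\dots,X_m)-\rho(X'_1,\dots,X'_m)}\le J\sum_\ell\fr{X_\ell-X'_\ell}$.
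\end{itemize}
\end{assumption}

Let $P_*$ minimize $\fr{L-PL'P^\top}$ over $\Pi(n)$, let $\varepsilon$ be the minimum, and put $M_\ell=\sup_{x\in[0,2]^d}\norm{\phi_\ell(x)}$. Theorem~3.1 of \citet{huang2024} reads
\begin{equation}\label{eq:old}
\fr{\SPE(L)-P_*\SPE(L')}\le J\sum_{\ell=1}^m\Big[\big(2K_\ell+4\sqrt2M_\ell\big)d^{5/4}\sqrt\varepsilon+\Big(K_\ell+\frac{4\sqrt2\,dM_\ell}{\gamma}\Big)\varepsilon\Big].
\end{equation}
The constant $M_\ell$ measures the entire output of the filter. We will need only one coordinate of it.

\begin{definition}[Cut value]
The cut value of $\phi$ at $L$ is $\beta_\phi(L)=|[\phi(\blam)]_d|$. We write $B_\phi$ for the supremum of $|[\phi(x)]_d|$ over sorted $x\in[0,2]^d$.
\end{definition}

For a Laplacian, $\beta_{\phi_\ell}(L)\le B_{\phi_\ell}\le M_\ell$. The difference can be large. The filter $\phi\equiv\one$, whose kernel is the spectral projector $VV^\top$, has $B_\phi=1$ and $M=\sqrt d$.

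\subsection{SPE: Lipschitz stability with the optimal constant}

For $K>0$ and $\tau\ge0$, define
\begin{equation}\label{eq:C}
\cC(K,\tau)=\left(\frac{K^2+\sigma^2+\sqrt{K^4+\sigma^4}}{2}\right)^{1/2},\qquad
\sigma^2=\begin{cases}\tau^2,&\tau\ge K,\\[2pt] K^2\tau/(2K-\tau),&\tau<K.\end{cases}
\end{equation}
Since $\cC^2\le K^2+\sigma^2$ and $\sigma^2\le\max\{\tau^2,K\tau\}$, we have $K\le\cC(K,\tau)\le K+\tau$. We measure a perturbation $E$ by
\[
\Delta(E)=\min\big\{\fr{E},\ \sqrt{2d}\,\norm{E}\big\}.
\]

\begin{theorem}[Lipschitz stability of SPE]\label{thm:main}
Let Assumption~\ref{ass} hold. Let $L$ be a Laplacian with eigengap $\gamma>0$, let $L'$ be any Laplacian of the same size, and put $b_\ell=\max\{\beta_{\phi_\ell}(L),\beta_{\phi_\ell}(L')\}$. Then for every $P\in\Pi(n)$,
\begin{equation}\label{eq:main}
\fr{\SPE(L)-P\,\SPE(L')}\le J\sum_{\ell=1}^m\cC\Big(K_\ell,\frac{2b_\ell}{\gamma}\Big)\,\Delta\big(L-PL'P^\top\big).
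\end{equation}
In particular,
\begin{equation}\label{eq:simple}
\fr{\SPE(L)-P_*\SPE(L')}\le J\sum_{\ell=1}^m\Big(K_\ell+\frac{2M_\ell}{\gamma}\Big)\fr{L-P_*L'P_*^\top}.
\end{equation}
\end{theorem}

The right side of \eqref{eq:simple} is at most the linear term of \eqref{eq:old} alone. The perturbation need not be small, and $L'$ need not have a gap. The operator norm in $\Delta$ helps when noise is spread over a large graph, since $\fr{E}$ can then be as large as $\sqrt n\norm{E}$.

Theorem~\ref{thm:main} follows from the first part of a result on a single kernel. The second part makes use of the eigengaps of both matrices.

\begin{theorem}[Truncated kernels]\label{thm:kernel}
Let $\phi$ be a $K$-Lipschitz filter, $K>0$, and let $L,L'$ be real symmetric $n\times n$ matrices with eigengaps $\gamma,\gamma'\ge0$.
\begin{enumerate}
\item[(i)] If $\gamma>0$ and $b\ge\max\{\beta_\phi(L),\beta_\phi(L')\}$, then
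\[\fr{F_\phi(L)-F_\phi(L')}\le\cC(K,2b/\gamma)\,\Delta(L-L').\]
\item[(ii)] If $\kappa,\kappa'\ge K$ satisfy $\beta_\phi(L)\le\kappa\gamma$ and $\beta_\phi(L')\le\kappa'\gamma'$, then
\[\fr{F_\phi(L)-F_\phi(L')}\le\sqrt{\kappa\kappa'}\,\Delta(L-L').\]
\end{enumerate}
\end{theorem}

For $d=n$ both parts give the constant $K$, which is Theorem~3.3 of \citet{carlsson2018}. The new content is the case $d<n$. There both parts are sharp, the second one for each individual filter.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $d<n$.
\begin{enumerate}
\item[(i)] Let $d\ge3$, $K,J>0$ and $\tau\ge0$. There are an SPE with $m=1$ that satisfies Assumption~\ref{ass} with constants $K,J$, and Laplacians $L\ne L'$ of connected graphs with $P_*=I$ and $2b_1/\gamma=\tau$, for which \eqref{eq:main} is an equality at $P=P_*$.
\item[(ii)] Let $\gamma_0>0$, and let $\phi$ be a filter whose least Lipschitz constant on $[0,2]^d$ is $K_*<\infty$. Consider the symmetric matrices with $\blam\in[0,2]^d$ and eigengap at least $\gamma_0$. On this set, the least Frobenius Lipschitz constant of $F_\phi$ is exactly $\max\{K_*,B_\phi/\gamma_0\}$.
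\end{enumerate}
\end{proposition}

\begin{remark}[Dropping the trivial eigenpair]
The appendix of \citet{huang2024} assumes that $L$ has kernel spanned by $\one$ and retains the $d$ smallest positive eigenvalues. Theorem~\ref{thm:main} also holds under that convention: apply Theorem~\ref{thm:kernel} to the restrictions of the matrices to $\one^\perp$.
\end{remark}

\subsection{From Lipschitz stability to generalization under domain shift}

\citet{huang2024} deduce from \eqref{eq:old} a generalization bound containing $d^{5/4}\sqrt W$. Here $W$ is the 1-Wasserstein distance between a source distribution $\mathbb P_{\mathcal S}$ and a target distribution $\mathbb P_{\mathcal T}$ of Laplacians, for the cost $\min_P\fr{L-PL'P^\top}$. Theorem~\ref{thm:main} makes the bound linear in $W$.

\begin{proposition}\label{prop:ood}
Let $h(L)=\mathrm{GNN}(L,\SPE(L))\in\R$, where Assumption~\ref{ass} holds and, for all $P\in\Pi(n)$,
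\[
|\mathrm{GNN}(L,X)-\mathrm{GNN}(L',X')|\le C\big(\fr{L-PL'P^\top}+\fr{X-PX'}\big).
\]
As in \citet{huang2024}, let the ground truth $h^*$ be a model of the same form with the same constants. If $\gamma\ge\gamma_0>0$ almost surely under $\mathbb P_{\mathcal S}$, then
\[
\Big|\mathbb E_{\mathbb P_{\mathcal T}}|h-h^*|-\mathbb E_{\mathbb P_{\mathcal S}}|h-h^*|\Big|\le2C\Big(1+J\sum_{\ell=1}^m\big(K_\ell+2M_\ell/\gamma_0\big)\Big)W .
\]
\end{proposition}

\subsection{SPE can be stable without an eigengap}

Suppose that $L$ has $\gamma=0$. Exchanging its $d$-th and $(d+1)$-th eigenvectors changes the kernel by $\sqrt2\,\beta_\phi(L)$ in Frobenius norm, so a nonzero cut value rules out stability of the kernel at $L$. Conversely, if the cut value is always zero, then Theorem~\ref{thm:kernel}(ii) applies with $\kappa=\kappa'=K$, and the kernel is $K$-Lipschitz on \textbf{all} graphs. An example with $K=1$ is $[\phi(x)]_i=\max\{\bar x-x_i,0\}$, where $\bar x$ is the mean of $x$.

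Is this condition a loss of expressive power? The next result shows that one extra eigenpair is enough to reproduce any filter on all graphs with a prescribed gap. Further eigenpairs improve the constant.

\begin{theorem}[Gap-free SPE]\label{thm:gapfree}
Let $\phi$ be a $K$-Lipschitz filter on $\R^d$, let $\gamma_0>0$ and $1\le r\le n-d$, and put
\[
\omega=\sqrt{1+\frac dr}\;\frac{B_\phi}{\gamma_0}.
\]
There is a filter $\psi$ on $\R^{d+r}$, independent of $n$, whose kernel on the lowest $d+r$ eigenpairs satisfies:
\begin{enumerate}
\item[(i)] $F_\psi(L)=F_\phi(L)$ for every Laplacian with $\lambda_{d+1}-\lambda_d\ge\gamma_0$;
\item[(ii)] $\fr{F_\psi(L)-F_\psi(L')}\le(1+\sqrt2)\max\{K,\omega\}\fr{L-L'}$ for all symmetric $L,L'$.
\end{enumerate}
For the spectral projector, $\phi\equiv\one$, the filter $\psi$ is explicit and the constant in (ii) can be replaced by $\omega=\sqrt{1+d/r}\,/\gamma_0$.
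\end{theorem}

Applying this to every channel and keeping $\rho$ gives an SPE that is Lipschitz on all graphs. It agrees with the original one whenever $\gamma\ge\gamma_0$, so on those graphs it distinguishes and counts exactly the same things. With $r=d$, the constant is within a factor $2+\sqrt2$ of $\max\{K,B_\phi/\gamma_0\}$, the constant that Theorem~\ref{thm:kernel}(ii) gives when both graphs have the gap.

The factor $\sqrt{1+d/r}$ is also needed by methods that do not have the form of a kernel.

\begin{proposition}[The price of few eigenpairs]\label{prop:lower}
Let $d\ge2$, $1\le r\le n-d$ and $0<\gamma_0\le1/(2d)$. Let $G(L)\in\R^{n\times n}$ be an arbitrary function of the lowest $d+r$ eigenvalues and eigenvectors of $L$. Suppose that, for every choice of eigenvectors, $G(L)$ is the projector onto the lowest $d$ of them whenever $\lambda_{d+1}-\lambda_d\ge\gamma_0$, and that $\fr{G(L)-G(L')}\le C\fr{L-L'}$ for all Laplacians. Then
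\[
C\ \ge\ \frac1{\gamma_0}\sqrt{\frac{n-d}{n-1}\Big(1+\frac{d-1}r\Big)} .
\]
\end{proposition}

For the projector, the ratio of this lower bound to the upper bound of Theorem~\ref{thm:gapfree} is $\big(\frac{n-d}{n-1}\cdot\frac{d+r-1}{d+r}\big)^{1/2}$. It tends to $1$ as $d/n\to0$ and $d+r\to\infty$.

\subsection{Stability in the operator and Schatten norms}

A Frobenius bound controls the change summed over all nodes. The operator norm bounds the change in each row of the kernel, that is, in what a single node sees. We obtain a bound in this norm, and in every other Schatten norm, by measuring the filter in the corresponding $\ell_q$ norm. An elementwise filter has the same Lipschitz constant for all $q$.

\begin{theorem}[Schatten stability]\label{thm:schatten}
There is an absolute constant $c_0$ with the following property. Let $1\le q\le\infty$, and let $\phi$ be a filter with $\norm{\phi(x)-\phi(y)}_q\le K\norm{x-y}_q$. If $L,L'$ are symmetric and $L$ has eigengap $\gamma>0$, then
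\[
\norm{F_\phi(L)-F_\phi(L')}_q\le\left(c_0K\min\Big\{\frac{q^2}{q-1},\log(2d)\Big\}+\frac{2\beta_\phi(L)}\gamma\right)\norm{L-L'}_q ,
\]
where $q^2/(q-1)$ is read as $\infty$ for $q\in\{1,\infty\}$.
\end{theorem}

The proof is a reduction to the theorem of \citet{caspers2014} on scalar functions. A logarithmic loss at the endpoints already occurs for the absolute value with $d=n$ \citep{davies1988}.

\section{Related Works}

\textbf{Stable positional encodings.} \citet{wang2022} obtain stability by treating the retained eigenvectors as one subspace, and \citet{huang2024} add eigenvalue-dependent filters. \citet{geisler2024} derive the stability of their encoding from \eqref{eq:old}. \citet{zhou2026} prove a H\"older bound with exponent $1/2$ for a different architecture. \citet{kanatsoulis2025} avoid eigenvectors altogether and obtain a gap-free first-order bound with a factor $\sqrt n$. Eigengaps also enter recent transferability analyses of truncated encodings \citep{porras2026,zhu2026}, while \citet{flora2026} study how truncation affects expressivity.

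\textbf{Perturbation of matrix functions.} The work closest to ours is the full-spectrum estimate of \citet{carlsson2018}. Local Lipschitz continuity of such maps is treated by \citet{ding2020}. Our reduction to diagonal matrices is the doubly stochastic argument of \citet{hoffman1953}. A version of it was used for Lipschitz estimates by \citet{andersson2016}, and Carlsson notes it as another route to his theorem. What we add is the analysis of eigenvalues that cross the cut. Constant truncated filters are the subject of the Davis--Kahan theorem \citep{davis1970,yu2015}, and \citet{tran2025} study low-rank approximations and related truncated functionals by contour integration. Schatten bounds for scalar Lipschitz functions are due to \citet{potapov2011}, with the optimal order in $q$ found by \citet{caspers2014}.

\textbf{Smooth spectral cutoffs.} Replacing a projector by a Lipschitz function of the matrix is a known way to avoid an eigengap \citep{giulini2015}, and \citet{geisler2024} apply windows to spectral graph filters. A cutoff at a fixed eigenvalue does not bound the number of eigenpairs needed, whereas Theorem~\ref{thm:gapfree} fixes that number. Our window starts from the Fantope projection \citep{vu2013} and then applies a shrinkage similar in spirit to that of \citet{liberty2013}.

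\section{Conclusion}

We determined the optimal Lipschitz constant of truncated SPE and showed that a few extra eigenpairs remove the eigengap at a quantified cost. Some questions remain. Our extremal graphs are weighted and have loops, so smaller constants may hold for restricted families such as molecular graphs. For general filters, Theorem~\ref{thm:gapfree} uses an abstract extension theorem, and we do not claim that its factor $1+\sqrt2$ is optimal. We have not tested the gap-free filters empirically.

\appendix
\section{Deferred Proofs}\label{app}

\textbf{Basic conventions.} We write $t_+=\max\{t,0\}$, and $\clip(a,t)=\max\{-t,\min\{a,t\}\}$ for $t\ge0$. Scalar operations act on vectors entrywise. The matrices $U,U'$ complete $V,V'$ to orthonormal eigenbases of $L,L'$, in order of increasing eigenvalue. The lemmas and cited results that we use are collected in Appendix~\ref{app:aux}.

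\subsection{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

\begin{proof}
We prove both bounds with $\fr{L-L'}$ in place of $\Delta(L-L')$, using only that the eigengaps are \emph{at least} $\gamma$ and $\gamma'$. The stated bounds follow by applying this to the compressed matrices of Lemma~\ref{lem:compress}, because $\fr{Q^\top EQ}\le\Delta(E)$ when $Q$ has at most $2d$ orthonormal columns. Let $C\ge K$ denote the claimed constant.

\textbf{Step 1: pairing.} Let $x\in\R^n$ be the sorted spectrum of $L$, and let $f=(\phi(\blam),0,\dots,0)\in\R^n$. Define $y$ and $g$ from $L'$ in the same way, and then apply one arbitrary permutation to both $y$ and $g$. By Lemma~\ref{lem:birkhoff}, it suffices to show that $\norm{f-g}\le C\norm{x-y}$.

Let $S=[d]$, and let $S'$ be the set of positions now occupied by the $d$ retained eigenvalues of $L'$. The sets $S\setminus S'$ and $S'\setminus S$ have the same size. Match them arbitrarily, and let $\mathcal M$ be the resulting set of pairs $(i,j)$ with $i\in S\setminus S'$ and $j\in S'\setminus S$. Define a bijection $\pi:S\to S'$ by $\pi(k)=k$ on $S\cap S'$ and $\pi(i)=j$ for $(i,j)\in\mathcal M$. The vector $(y_{\pi(k)})_{k\in S}$ is a rearrangement of $\blam'$, so by equivariance $\phi$ maps it to $(g_{\pi(k)})_{k\in S}$. Hence
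\begin{align*}
\norm{f-g}^2&\overset{(a)}{=}\sum_{k\in S\cap S'}(f_k-g_k)^2+\sum_{(i,j)\in\mathcal M}(f_i^2+g_j^2)\\
&=\sum_{k\in S}(f_k-g_{\pi(k)})^2+\sum_{(i,j)\in\mathcal M}2f_ig_j\\
&\overset{(b)}{\le}K^2\sum_{k\in S\cap S'}(x_k-y_k)^2+\sum_{(i,j)\in\mathcal M}\big[K^2(x_i-y_j)^2+2|f_i||g_j|\big],
\end{align*}
where (a) holds because $f$ and $g$ are supported on $S$ and $S'$, and (b) holds by Lipschitz continuity of $\phi$.

Fix $(i,j)\in\mathcal M$ and put
\[
u=x_j-x_i\ge\gamma,\qquad v=y_i-y_j\ge\gamma',\qquad z=y_j-x_i .
\]
Then $y_i-x_i=z+v$ and $x_j-y_j=u-z$. The pairs are disjoint from each other and from $S\cap S'$, so it remains to prove
\begin{equation}\label{eq:pair}
K^2z^2+2|f_i||g_j|\le C^2\big[(z+v)^2+(u-z)^2\big].
\end{equation}
Lemma~\ref{lem:slope} gives $|f_i|\le\beta_\phi(L)+K(\lambda_d-x_i)$, and $\lambda_d\le x_j-\gamma$. The same reasoning applies to $g_j$. Thus
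\begin{equation}\label{eq:fg}
|f_i|\le\beta_\phi(L)+K(u-\gamma),\qquad|g_j|\le\beta_\phi(L')+K(v-\gamma').
\end{equation}

\textbf{Step 2: part (ii).} By \eqref{eq:fg}, $|f_i|\le\kappa u$ and $|g_j|\le\kappa'v$. So the left side of \eqref{eq:pair} is at most $\kappa\kappa'(z^2+2uv)$. The identity
\[
(z+v)^2+(u-z)^2=z^2+2uv+(u-v-z)^2
\]
now proves \eqref{eq:pair} with $C^2=\kappa\kappa'$.

\textbf{Step 3: part (i).} The function $\cC$ is homogeneous of degree one, so after dividing $\phi$ and $b$ by $K$ we may assume $K=1$. Put $\tau=2b/\gamma$ and $c=\cC(1,\tau)^2\ge1$, with $\sigma$ as in \eqref{eq:C}. Then $c^2-(1+\sigma^2)c+\sigma^2/2=0$, that is, $c(c-1)/(2c-1)=\sigma^2/2$. Completing the square in $z$ gives
\begin{align}
c\big[(z+v)^2+(u-z)^2\big]-z^2&=(2c-1)\Big(z-\frac{c(u-v)}{2c-1}\Big)^2+\frac{\sigma^2}2(u-v)^2+2cuv\label{eq:square}\\
&\ge\frac{\sigma^2}2u^2+(2c-\sigma^2)uv.\label{eq:square2}
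\end{align}
Let $a=b+u-\gamma\ge0$. By \eqref{eq:fg}, $2|f_i||g_j|\le2ab+2av$. We compare these two terms with the two terms of \eqref{eq:square2}.

First, $4ab\le\sigma^2u^2$. If $\tau\ge1$, this holds because
\[
4ab\le(a+b)^2=(\tau\gamma+u-\gamma)^2\le\tau^2u^2 .
\]
If $\tau<1$, it holds because $\sigma^2=b/(\gamma-b)$ and $u^2=\big(a+(\gamma-b)\big)^2\ge4a(\gamma-b)$.

Second,
\[
2a=\tau\gamma+2(u-\gamma)\le\max\{\tau,2\}\,u\le\big(1+\sqrt{1+\sigma^4}\big)u=(2c-\sigma^2)u,
\]
where the last inequality uses $\sigma=\tau$ when $\tau\ge2$. Since $v\ge0$, the expression \eqref{eq:square2} is at least $2ab+2av$. This proves \eqref{eq:pair}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The pair $(PV',\blam')$ is a truncated eigendecomposition of $PL'P^\top$. Its kernels are $PF_{\phi_\ell}(L')P^\top$, and its cut values are those of $L'$. Therefore
\begin{align*}
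\fr{\SPE(L)-P\,\SPE(L')}&\overset{(a)}{\le}J\sum_{\ell=1}^m\fr{F_{\phi_\ell}(L)-PF_{\phi_\ell}(L')P^\top}\\
&\overset{(b)}{\le}J\sum_{\ell=1}^m\cC(K_\ell,2b_\ell/\gamma)\,\Delta(L-PL'P^\top),
\end{align*}
where (a) holds by equivariance and Lipschitz continuity of $\rho$, and (b) holds by Theorem~\ref{thm:kernel}(i). Inequality \eqref{eq:simple} follows from $\cC(K,\tau)\le K+\tau$ and $b_\ell\le M_\ell$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of (i)]
By homogeneity, assume $K=1$. We choose a filter, then two graphs, and finally $\rho$. Let $c=\cC(1,\tau)^2$. For a small $\gamma>0$, put
\[
b=\frac{\tau\gamma}2,\qquad s=(1-\tau)_+\gamma,\qquad u=\gamma+s,\qquad z=\frac{cu}{2c-1},\qquad t=z-s .
\]
All five are fixed multiples of $\gamma$. From $s\le u/2\le z\le u$ we get $0\le s,t\le\gamma$. In both cases of \eqref{eq:C} we have $\sigma^2u^2/2=2b(b+s)$. So \eqref{eq:square} with $v=0$ gives
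\begin{equation}\label{eq:equality}
z^2+2b(b+s)=c\big[z^2+(u-z)^2\big].
\end{equation}

\textbf{Step 1: the filter.} Define four vectors in $\R^d$, each with a middle block of $d-3$ equal entries:
\begin{align*}
x&=(0,\ 1-2\gamma,\dots,1-2\gamma,\ 1-s,\ 1),& f&=(\tfrac12,\ b,\dots,b,\ b+s,\ b),\\
y&=(0,\ 1-2\gamma,\dots,1-2\gamma,\ 1,\ 1+t),& g&=(\tfrac12+\sqrt{2st},\ b,\dots,b,\ b+t,\ b).
\end{align*}
For small $\gamma$ we have $|f_{k+1}-f_k|\le x_{k+1}-x_k$ and $|g_{k+1}-g_k|\le y_{k+1}-y_k$ for all $k$. Thus $x\pm f$ and $y\pm g$ are sorted. For $P\in\Pi(d)$,
\[
\norm{x-Py}^2-\norm{f-Pg}^2=\text{const}-\langle x+f,P(y-g)\rangle-\langle x-f,P(y+g)\rangle,
\]
where the constant does not depend on $P$. By the rearrangement inequality, this is smallest at $P=I$, where it equals $s^2+t^2-2st-(s-t)^2=0$. The same argument shows that $\norm{f-Pf}\le\norm{x-Px}$ and $\norm{g-Pg}\le\norm{y-Py}$. Hence the assignment $Px\mapsto Pf$, $Py\mapsto Pg$ is well defined, equivariant and $1$-Lipschitz. Lemma~\ref{lem:extend} extends it to a $1$-Lipschitz filter $\phi$.

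\textbf{Step 2: the graphs.} Fix an orthonormal basis $w_1,\dots,w_n$ such that $w_1$ has positive, distinct entries. Let $L,L'$ be diagonal in this basis, with the eigenvalues in the first two rows below.
\[
\begin{array}{c|cccccc}
&w_1&w_2,\dots,w_{d-2}&w_{d-1}&w_d&w_{d+1}&w_{d+2},\dots,w_n\\\hline
L&0&1-2\gamma&1-s&1&1+\gamma&1+2\gamma\\
L'&0&1-2\gamma&1+t&1&1+t&1+2\gamma\\\hline
F_\phi(L)&\frac12&b&b+s&b&0&0\\
F_\phi(L')&\frac12+\sqrt{2st}&b&0&b+t&b&0
\end{array}
\]
For $L'$ we retain $w_{d+1}$ and discard $w_{d-1}$, which gives the last row.\footnote{The tie is inessential. Raising the eigenvalue of $L'$ at $w_{d-1}$ by an arbitrarily small amount forces this choice and leaves the kernel unchanged.} The eigengap of $L$ is $\gamma$, and both cut values equal $b$.

As $\gamma\to0$, the matrix $I-L$ tends to $w_1w_1^\top$, so its entries are positive for small $\gamma$. Put $A=\diag(w_1)(I-L)\diag(w_1)$. Since $(I-L)w_1=w_1$, the degree matrix of $A$ is $\diag(w_1)^2$, and its Laplacian is $L$. The same holds for $L'$. Reading off the table,
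\begin{align*}
\fr{L-L'}^2&=(s+t)^2+(\gamma-t)^2=z^2+(u-z)^2,\\
\fr{F_\phi(L)-F_\phi(L')}^2&=2st+(b+s)^2+t^2+b^2=z^2+2b(b+s).
\end{align*}
By \eqref{eq:equality}, the ratio of these two quantities is $c$. Also $\Delta(L-L')=\fr{L-L'}$, because $L-L'$ has rank at most two.

\textbf{Step 3: the matching and $\rho$.} As $\gamma\to0$, both Laplacians tend to $I-w_1w_1^\top$ and both kernels tend to $\frac12w_1w_1^\top$. These limits have distinct diagonal entries, so no permutation other than $I$ fixes them. For small $\gamma$, the identity is therefore the unique optimal matching of the two Laplacians, and also of the two kernels. Take $p=1$ and
\[
\rho(X)=\frac J{\sqrt n}\,\min_{P\in\Pi(n)}\fr{X-PF_\phi(L)P^\top}\cdot\one .
\]
This map is equivariant and $J$-Lipschitz. It gives $\SPE(L)=0$ and $\fr{\SPE(L')}=J\fr{F_\phi(L)-F_\phi(L')}$. So \eqref{eq:main} is an equality.
\end{proof}

\begin{proof}[Proof of (ii)]
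Composing $\phi$ with the entrywise projection onto $[0,2]$ makes it $K_*$-Lipschitz on $\R^d$ and does not change the kernels in question. Theorem~\ref{thm:kernel}(ii) then applies with any $K>K_*$ and $\kappa=\kappa'=\max\{K,B_\phi/\gamma_0\}$. This gives the upper bound.

For the lower bound, the matrices $\diag(x,2+\gamma_0,\dots,2+\gamma_0)$ with $x\in[0,2]^d$ have kernels $\diag(\phi(x),0,\dots,0)$. So the constant is at least $K_*$. Next, for sorted $x\in[0,2]^d$, let $L=\diag(x,x_d+\gamma_0,\dots,x_d+\gamma_0)$, and obtain $L'$ by exchanging diagonal entries $d$ and $d+1$. Then $\fr{L-L'}=\sqrt2\gamma_0$, and the kernels differ by $\sqrt2\,|[\phi(x)]_d|$. So the constant is at least $B_\phi/\gamma_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ood}}

\begin{proof}
Put $C_1=C\big(1+J\sum_\ell(K_\ell+2M_\ell/\gamma_0)\big)$. If $L$ has eigengap at least $\gamma_0$, then \eqref{eq:simple} gives $|h(L)-h(L')|\le C_1\min_P\fr{L-PL'P^\top}$ for every $L'$. The same holds for $h^*$. Thus the values of $|h-h^*|$ at $L$ and $L'$ differ by at most $2C_1\min_P\fr{L-PL'P^\top}$. Integrate against a coupling of $\mathbb P_{\mathcal S}$ and $\mathbb P_{\mathcal T}$, and take the infimum over couplings.
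\end{proof}

\subsection{Proof of Theorem~\ref{thm:gapfree}}

\begin{proof}
Put $N=d+r$ and $B=B_\phi$. After composing $\phi$ with the entrywise projection onto $[0,2]$, we may assume that $|[\phi(x)]_d|\le B$ for all sorted $x\in\R^d$. This changes neither the bound $K$ nor the kernel of any Laplacian. Let $\Omega\subset\R^N$ be the set of vectors whose $d$-th and $(d+1)$-th smallest entries differ by at least $\gamma_0$. We construct a filter $\psi$ with the claimed Lipschitz constant such that, for sorted $x\in\R^N$,
\begin{equation}\label{eq:psi}
[\psi(x)]_N=0,\qquad\text{and}\qquad\psi(x)=(\phi(x_1,\dots,x_d),0,\dots,0)\ \text{ if }x\in\Omega .
\end{equation}
The second property gives (i). The first gives (ii), by Theorem~\ref{thm:kernel}(ii) with $N$ in place of $d$.

\textbf{Step 1: a window.} For $x\in\R^N$, define
\[
[h(x)]_i=\min\big\{1,(\mu-x_i)_+/\gamma_0\big\},
\]
where $\mu$ is chosen, by the intermediate value theorem, so that the entries sum to $d$. Let $\mathcal H=\{h\in[0,1]^N:\sum_ih_i=d\}$. For $h=h(x)$ and any $h'\in\mathcal H$,
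\[
\Big\langle-\frac x{\gamma_0}-h,\ h'-h\Big\rangle=\sum_i\Big(\frac{\mu-x_i}{\gamma_0}-h_i\Big)(h'_i-h_i)\le0,
\]
since $h'-h$ sums to zero and each term on the right is nonpositive. So $h(x)$ is the Euclidean projection of $-x/\gamma_0$ onto the convex set $\mathcal H$. In particular it is well defined, equivariant and $1/\gamma_0$-Lipschitz. Let $\eta(h)$ be the mean of the $r$ smallest entries of $h$, and set
\[
w(x)=\big(h(x)-\eta(h(x))\one\big)_+ .
\]
If $x$ is sorted, then $[h(x)]_N$ is the smallest entry of $h(x)$, so $[w(x)]_N=0$. If moreover $x\in\Omega$, we can take $\mu=x_{d+1}$. Then $w(x)=h(x)$ consists of $d$ ones followed by $r$ zeros.

We have $\eta(h)=\min_a\langle a,h\rangle$, where $a$ ranges over the vectors with $r$ entries equal to $1/r$ and the others zero. Each such $a$ satisfies $\norm{a-\one/N}^2=1/r-1/N$. Let $h,h'\in\mathcal H$ and $e=h-h'$. Then
\begin{align*}
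\norm{e-(\eta(h)-\eta(h'))\one}^2&\overset{(a)}{=}\norm{e}^2+N\big(\eta(h)-\eta(h')\big)^2\\
&\overset{(b)}{\le}\norm{e}^2+N\max_a\langle a-\one/N,e\rangle^2\overset{(c)}{\le}\frac Nr\norm{e}^2,
\end{align*}
where (a) holds because $e\perp\one$, (b) holds by $e\perp\one$ and the formula for $\eta$, and (c) holds by Cauchy--Schwarz. Taking positive parts does not increase distances, so $w$ is $\sqrt{N/r}\,/\gamma_0$-Lipschitz. For $\phi\equiv\one$, the choice $\psi=w$ finishes the proof.

\textbf{Step 2: two padded filters.} For a filter $\chi$ on $\R^d$ and $x\in\R^N$, let $\chi^\sharp(x)$ be obtained by applying $\chi$ to $d$ smallest entries of $x$, in their positions, and placing zeros elsewhere. Thus $\diag(\chi^\sharp(x))$ is a kernel $F_\chi(\diag(x))$.

Let $\chi=\phi-\clip(\phi,B)$. Since $a\mapsto a-\clip(a,B)$ is $1$-Lipschitz and vanishes on $[-B,B]$, this is a $K$-Lipschitz filter whose cut value is always zero. By Theorem~\ref{thm:kernel}(ii), $\chi^\sharp$ is independent of how ties are broken and is $K$-Lipschitz on $\R^N$. It is therefore also equivariant.

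The same theorem shows that $\phi^\sharp$ is $\kappa$-Lipschitz on $\Omega$, with $\kappa=\max\{K,B/\gamma_0\}$. By Lemma~\ref{lem:extend}, its restriction to $\Omega$ extends to a $\kappa$-Lipschitz filter $\bar\phi$ on $\R^N$.

\textbf{Step 3: combining them.} Define the filter
\[
\psi=\chi^\sharp+\clip(\bar\phi,Bw).
\]
For sorted $x$, both summands vanish in coordinate $N$. For sorted $x\in\Omega$, both vanish beyond coordinate $d$, and the first $d$ coordinates add up to $\chi+\clip(\phi,B)=\phi$. This proves \eqref{eq:psi}. Finally, $|\clip(a,t)-\clip(a',t')|\le\max\{|a-a'|,|t-t'|\}$, and $Bw$ is $\omega$-Lipschitz. So $\psi$ has Lipschitz constant at most
\[
K+\sqrt{\kappa^2+\omega^2}\le(1+\sqrt2)\max\{K,\omega\}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Put $k=d-1$ and $a=1-k\gamma_0/(k+r)$. Let $w_1=\one/\sqrt n$, and let $w_2,\dots,w_n$ be an arbitrary ordering of the cosine vectors
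\[
\Big(\sqrt{2/n}\,\cos\big(\pi j(i-\tfrac12)/n\big)\Big)_{i=1}^n,\qquad j=1,\dots,n-1 .
\]
These $n$ vectors form an orthonormal basis. Define three matrices by their eigenvalues:
\[
\begin{array}{c|cccc}
&w_1&w_2,\dots,w_d&w_{d+1},\dots,w_{d+r}&w_{d+r+1},\dots,w_n\\\hline
L_0&0&a&a&a\\
L_1&0&a&a&1\\
L_2&0&1-\gamma_0&1&1
\end{array}
\]
Each $I-L_i$ has unit row sums. The matrix $I-L_0=(1-a)I+a\one\one^\top/n$ has positive entries. For $L_1$ and $L_2$, the nonnegative numbers $1-\lambda_j$, $j\ge2$, sum to $k\gamma_0$. So the entries of $I-L_1$ and $I-L_2$ are at least $(1-2k\gamma_0)/n>0$. Hence all three matrices are Laplacians, with weights $I-L_i$.

The matrix $L_0$ does not depend on the ordering. The Lipschitz hypothesis with $L=L'=L_0$ shows that $G_0=G(L_0)$ does not depend on the choice of eigenvectors either. Since $L_1$ and $L_0$ share the lowest $d+r$ eigenpairs listed in the table, $G(L_1)=G_0$. On the other hand, $L_2$ has eigengap $\gamma_0$, so $G(L_2)=R$, where $R=\sum_{j\le d}w_jw_j^\top$. Thus, for every ordering,
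\[
\fr{R-G_0}^2\le C^2\fr{L_2-L_1}^2=C^2\gamma_0^2\,\frac{kr^2+rk^2}{(k+r)^2}=C^2\gamma_0^2\,\frac{kr}{k+r}.
\]
Now choose the ordering uniformly at random. Then $\mathbb ER=w_1w_1^\top+\frac k{n-1}(I-w_1w_1^\top)$, and
\[
\mathbb E\fr{R-G_0}^2\ge\mathbb E\fr{R-\mathbb ER}^2=k-\frac{k^2}{n-1}=k\,\frac{n-d}{n-1}.
\]
Comparing the last two displays gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:schatten}}

\begin{proof}
Compression does not increase $\norm{L-L'}_q$, so by Lemma~\ref{lem:compress} we may assume $n\le2d$. Put $\delta=\norm{L-L'}_q$ and $\theta=\min\{q^2/(q-1),\log(2d)\}$.

\textbf{Step 1: equalizing the spectra.} Write $L=U\Lambda U^\top$, and let $L''=U'\Lambda U'^\top$, with truncated eigendecomposition $(V',\blam)$. By Proposition~\ref{prop:cited}(i), $\norm{L'-L''}_q\le\delta$. Hence
\begin{equation}\label{eq:s1}
\norm{L-L''}_q\le2\delta,\qquad\norm{F_\phi(L'')-F_\phi(L')}_q=\norm{\phi(\blam)-\phi(\blam')}_q\le K\delta .
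\end{equation}

\textbf{Step 2: a scalar function.} Let $\alpha=[\phi(\blam)]_d$. Let $g:\R\to\R$ interpolate the points $(\lambda_i,[\phi(\blam)]_i-\alpha)$, $i\le d$, linearly, and be constant on each side of $[\lambda_1,\lambda_d]$. By Lemma~\ref{lem:slope}, $g$ is well defined and $K$-Lipschitz. It vanishes on $[\lambda_d,\infty)$, so
\begin{equation}\label{eq:s2}
F_\phi(L)-F_\phi(L'')=g(L)-g(L'')+\alpha\big(VV^\top-V'V'^\top\big).
\end{equation}
We claim that
\begin{equation}\label{eq:s3}
\norm{g(L)-g(L'')}_q\le8e\,c_1\theta K\norm{L-L''}_q,
\end{equation}
with $c_1$ from Proposition~\ref{prop:cited}(ii). This is immediate if $\theta=q^2/(q-1)$. Otherwise put $\nu=1/(2+\log(2d))$, and let $1/\tilde q$ be the point of $[\nu,1-\nu]$ nearest to $1/q$. Then $\tilde q^2/(\tilde q-1)\le2/\nu\le8\log(2d)$. Passing from $q$ to $\tilde q$ and back costs a total factor $n^{|1/q-1/\tilde q|}\le(2d)^\nu\le e$. So \eqref{eq:s3} follows from Proposition~\ref{prop:cited}(ii) at $\tilde q$.

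\textbf{Step 3: the projectors.} We use the argument of \citet{davis1970} to show that
\begin{equation}\label{eq:s4}
\norm{VV^\top-V'V'^\top}_q\le\norm{L-L''}_q/\gamma .
\end{equation}
This is trivial if $d=n$. Otherwise let $Z=U^\top U'$, and split all matrices into blocks of sizes $d$ and $n-d$. Then
\[
U^\top\big(VV^\top-V'V'^\top\big)U'=\begin{pmatrix}0&Z_{12}\\-Z_{21}&0\end{pmatrix},\qquad X:=U^\top(L-L'')U'=\Lambda Z-Z\Lambda .
\]
Adding a multiple of $I$ to $\Lambda$ does not change $X$, so assume $\lambda_1=0$. Then
\[
\norm{X_{12}}_q\ge\norm{Z_{12}\Lambda_{22}}_q-\norm{\Lambda_{11}Z_{12}}_q\ge(\lambda_{d+1}-\lambda_d)\norm{Z_{12}}_q\ge\gamma\norm{Z_{12}}_q,
\]
and likewise $\norm{X_{21}}_q\ge\gamma\norm{Z_{21}}_q$. The nonzero singular values of a block off-diagonal matrix are those of its two blocks together. The off-diagonal part of $X$ is $\frac12(X-TXT)$ with $T=\diag(I_d,-I_{n-d})$, so its norm is at most $\norm{X}_q$. This proves \eqref{eq:s4}.

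Combining \eqref{eq:s1}--\eqref{eq:s4},
\[
\norm{F_\phi(L)-F_\phi(L')}_q\le\big(K+16e\,c_1\theta K+2|\alpha|/\gamma\big)\delta .
\]
Since $|\alpha|=\beta_\phi(L)$ and $\theta\ge\log2>1/2$, the theorem holds with $c_0=2+16e\,c_1$.
\end{proof}

\subsection{Auxiliary results}\label{app:aux}

\begin{proposition}[Cited results]\label{prop:cited}
Let $X,Y$ be real symmetric matrices of the same size, with sorted spectra $x,y$.
\begin{enumerate}
\item[(i)] (Lidskii--Mirsky; see \citealp[Chapters III and IV]{bhatia1997}.) For $1\le q\le\infty$, $\norm{x-y}_q\le\norm{X-Y}_q$.
\item[(ii)] \citep{caspers2014}. There is an absolute constant $c_1$ such that, for $1<q<\infty$ and every $K$-Lipschitz $g:\R\to\R$,
\[\norm{g(X)-g(Y)}_q\le c_1\frac{q^2}{q-1}K\norm{X-Y}_q .\]
\end{enumerate}
\end{proposition}

The first two lemmas are known arguments; see \citet[Lemma~3.1]{carlsson2018} and \citet{hoffman1953}, respectively. We include their proofs for completeness.

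\begin{lemma}[Slopes of a filter]\label{lem:slope}
If a filter $\phi$ is $K$-Lipschitz in $\ell_q$, then $|[\phi(x)]_i-[\phi(x)]_j|\le K|x_i-x_j|$ for all $x,i,j$.
\end{lemma}

\begin{proof}
Let $P$ exchange coordinates $i\ne j$. Then
\[
2^{1/q}\big|[\phi(x)]_i-[\phi(x)]_j\big|=\norm{\phi(x)-\phi(Px)}_q\le K\norm{x-Px}_q=2^{1/q}K|x_i-x_j|.\qedhere
\]
\end{proof}

\begin{lemma}[Reduction to permutations]\label{lem:birkhoff}
Let $x,y,f,g\in\R^n$ satisfy $\norm{f-Pg}\le C\norm{x-Py}$ for all $P\in\Pi(n)$. Then for all orthogonal $U,U'$,
\[
\fr{U\diag(f)U^\top-U'\diag(g)U'^\top}\le C\fr{U\diag(x)U^\top-U'\diag(y)U'^\top}.
\]
\end{lemma}

\begin{proof}
Let $Z=U^\top U'$. Multiply both matrix differences by $U^\top$ on the left and $U'$ on the right. The square of the left side minus the square of the right side becomes
\[
\sum_{i,j}Z_{ij}^2\big[(f_i-g_j)^2-C^2(x_i-y_j)^2\big].
\]
This is linear in the doubly stochastic matrix $(Z_{ij}^2)$, and by hypothesis it is nonpositive at permutation matrices. By Birkhoff's theorem, every doubly stochastic matrix is a convex combination of permutation matrices.
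\end{proof}

\begin{lemma}[Compression]\label{lem:compress}
Let the columns of $Q$ be an orthonormal basis of the span of the columns of $V$ and $V'$; there are at most $2d$ of them. Then $(Q^\top V,\blam)$ is a truncated eigendecomposition of $\tilde L=Q^\top LQ$, the eigengap of $\tilde L$ is at least that of $L$, and $F_\phi(L)=QF_\phi(\tilde L)Q^\top$. The same holds for $L'$. In particular, compression preserves the cut values and every Schatten norm of $F_\phi(L)-F_\phi(L')$.
\end{lemma}

\begin{proof}
Since $QQ^\top V=V$, the columns of $Q^\top V$ are orthonormal and $\tilde LQ^\top V=Q^\top V\diag(\blam)$. If $\xi$ is orthogonal to these columns, then $Q\xi$ is orthogonal to those of $V$, so $\xi^\top\tilde L\xi\ge\lambda_{d+1}\norm{\xi}^2$. Thus any remaining eigenvalues of $\tilde L$ are at least $\lambda_{d+1}$. The formula for the kernel follows from $QQ^\top V=V$.
\end{proof}

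\begin{lemma}[Equivariant extension]\label{lem:extend}
Let $\Omega\subset\R^k$ be invariant under permutations. Every equivariant $K$-Lipschitz map $\Omega\to\R^k$ extends to a $K$-Lipschitz filter on $\R^k$.
\end{lemma}

\begin{proof}
By the theorem of \citet{kirszbraun1934}, a $K$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $K$-Lipschitz extension $\hat\phi$ to the whole space. The average $\frac1{k!}\sum_{P\in\Pi(k)}P^\top\hat\phi(Px)$ is equivariant and $K$-Lipschitz, and it agrees with the given map on $\Omega$.
\end{proof}

\end{document}
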